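# A Worst-Case First Order Barrier for Dynamic Meshes in Gas Dynamics with Smooth Data and 1 < γ ≤ 5/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one dimensional equations of an ideal gas with $1<\gamma\le 5/3$ are considered. We construct $C^\infty$ initial data of arbitrarily small variation with the following property. At each time in a certain interval, and for every $\varepsilon>0$, the entropy solution cannot be approximated in $L^1$ with error $O(N^{-1-\varepsilon})$ by piecewise polynomials of fixed degree on $N$ freely placed cells. Cell averages on a uniform mesh have error $O(N^{-1})$, so the exponent is sharp.

## 1. Introduction

In this paper we determine how far the motion of a mesh can raise the worst-case order of accuracy for the gas dynamics equations. Maqbool Ahmad Ch and Ozair Ahmad [1] treated a shock tube with $\gamma=1.4$ by a second order technique on an equidistributed mesh, and reported better results than on a uniform mesh; see also [2, 3]. For scalar laws such a gain is a theorem. Lucier [4] obtained the $L^1$ error $O(N^{-2})$ with $O(N)$ moving nodes. DeVore and Lucier [5] showed that for a smooth, uniformly convex flux, smooth data give solutions approximable to every order, in spite of shocks.

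We show that for a gas with $1<\gamma\le5/3$ there are $C^\infty$ data for which no mesh and no fixed polynomial degree give an $L^1$ order above one (Theorem 7). The closest earlier example known to us is that of Caravenna and Spinolo [6]. For a specially constructed $3\times3$ system they obtain infinitely many shocks from an open set of smooth data. Infinitely many shocks do not by themselves limit the order, since they also occur for scalar laws.

Our data consist of smooth compression waves. These form a shock and then focus on it, so that it leaves groups of contact discontinuities behind and emits a short train of sound waves. The train bounces between the contacts and the shock, and each group multiplies the number of its oscillations. The scales are chosen so that each train survives until it has been copied, and then decays before it can interfere.

Several ingredients are known. The reflection of sound by entropy variations is studied in [7, 8], and evolution in the space variable is used in [8]. Exact solutions built from compressions and entropy profiles appear in [9]. The role of $\gamma=5/3$ in shock interactions [10] and the nonlinear decay of pulses [11] are classical.

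## 2. Gas Dynamics Equations

The equations are
$$\rho_t+m_x=0,\qquad m_t+\Big(\frac{m^2}{\rho}+p\Big)_x=0,\qquad E_t+\Big(\frac m\rho(E+p)\Big)_x=0, \tag{2.1}$$
with $p=(\gamma-1)(E-m^2/2\rho)$. Throughout, $1<\gamma\le5/3$.

We use the mass coordinate $y$, in which entropy solutions correspond to those of (2.1) [12]. The state is $U=(p,u,S)$, where $u=m/\rho$ and $p=e^S\rho^\gamma$. Lipschitz solutions satisfy
$$p_t+c^2u_y=0,\quad u_t+p_y=0,\quad S_t=0,\qquad c(p,S)=\sqrt\gamma\,p^{\frac{\gamma+1}{2\gamma}}e^{-\frac S{2\gamma}}. \tag{2.2}$$
Put $\Phi(p)=\int_1^p dp'/c(p',0)$. Where $S=0$, the Riemann invariants $r=u+\Phi$ and $s=u-\Phi$ travel with speeds $c$ and $-c$.

All functions below are close to $(1,0,0)$ and have small variation in $y$. We use three standard facts.

**(A)** [13] The entropy solutions form a semigroup $\mathcal S_t$, which agrees with the usual solution of Riemann problems. Its trajectories are $L^1$-Lipschitz in time, their variation is at most a constant times the initial one, and $S$ is nondecreasing in $t$. There are constants $L,\hat\lambda$ with
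$$\|\mathcal S_tU-\mathcal S_tV\|_{L^1(a+\hat\lambda t,\,b-\hat\lambda t)}\le L\|U-V\|_{L^1(a,b)}. \tag{2.3}$$
Any $\hat\lambda>c(U^*)$ can be used for data sufficiently close to a state $U^*$ and of sufficiently small variation.

**(B)** [13, Theorem 2.9] If $W$ is $L^1$-Lipschitz in time, then
$$\|W(t)-\mathcal S_tW(0)\|_1\le L\int_0^t\liminf_{h\downarrow0}h^{-1}\|W(t'+h)-\mathcal S_hW(t')\|_1\,dt'.$$

**(C)** [14, Chapter 5] By weak–strong uniqueness, a locally Lipschitz solution is *locally exact*: near each point it coincides with a trajectory of $\mathcal S$.

A gas *at rest*, $U=(1,0,M(y))$, is stationary. We call $M$ the *medium*. We put $\theta(y)=\int_0^y dy'/c(1,M(y'))$ and call $t+\theta(y)$ the *phase*.

The *defect* $e(U^-,U^+,\lambda)$ of a jump moving with speed $\lambda$ is its $L^1$ distance, at time 1, from the solution of the Riemann problem $(U^-,U^+)$. It is Lipschitz in its arguments.

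**Lemma 1.** *Let $W$ be $L^1$-Lipschitz in time and locally exact off finitely many Lipschitz arcs of speed at most $\hat\lambda$. Suppose that $W$ has limits from both sides at almost every point of each arc. Then*
$$\|W(t)-\mathcal S_tW(0)\|_1\le L\int_0^t\sum_{\rm arcs}e\;dt'.$$
*If $W$ is also altered at finitely many times, the $L^1$ norms of the alterations are added to the integral.*

*Proof.* We apply (B). At distance more than $\hat\lambda h$ from the positions of the arcs at time $t'$, we have $W(t'+h)=\mathcal S_hW(t')$ by local exactness and (2.3). Within that distance, for almost every $t'$, the function $W(t'+h)$ is $o(h)$-close in $L^1$ to the travelling jump. By (2.3), $\mathcal S_hW(t')$ is $o(h)$-close to the Riemann solution. The last assertion also follows from (2.3). ∎

## 3. A Prescribed Shock

For small $S>0$, each state $(p,u,S)$ lies behind exactly one right-going shock with entropy $0$ ahead. The state ahead and the speed $\lambda$ depend smoothly on $(p,u,S)$. Let $\bar r(S),\bar s(S)$ be the invariants ahead of $(1,0,S)$. Both tend to $0$ with $S$.

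**Lemma 2.** (i) *We have $\bar r'<\bar s'<0$.*

(ii) *Keep the state ahead of $(1,0,S)$ fixed, and put $c=c(1,S)$. The nearby states behind the shock, and the corresponding speeds, are*
$$\big(1+\sqrt c\,(1+R)f,\ (1-R)f/\sqrt c,\ S+R_Sf\big)+O(f^2),\qquad \lambda+R_\lambda f+O(f^2),$$
*where $f$ is a parameter, the coefficients are smooth in $S$, and $R\ne0$.*

*Proof.* Let $\kappa=(\gamma-1)/(\gamma+1)\le1/4$, and let $q<1$ be the pressure ahead. With pressure $p$ behind, the Rankine–Hugoniot relations [10] give the velocity jump and the density behind:
$$H(p,q)=(p-q)\sqrt{\frac{(1-\kappa)q^{-1/\gamma}}{p+\kappa q}},\qquad \rho=q^{1/\gamma}\,\frac{p+\kappa q}{\kappa p+q}.$$
Put $\mathcal M=\sqrt{(1+\kappa q)/((1+\kappa)q)}>1$. Differentiation at $p=1$ gives
$$\frac{d\log\rho}{dq}=\frac{\kappa(1-q)^2}{\gamma q(\kappa+q)(1+\kappa q)}>0,$$
$$-\frac{H_q}{\Phi'(q)}=1+\frac{(\mathcal M-1)^2}{2\mathcal M}\Big(1-\kappa\big(1+\mathcal M^{-1}\big)^2\Big)>1,$$
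$$(cH_p)^2-1=\frac{(1-q)^2(1-3\kappa-4\kappa^2q)}{4(1+\kappa q)^2(\kappa+q)}>0.$$
The first relation shows that $dq/dS<0$. Since $\bar r=-H+\Phi(q)$ and $\bar s=-H-\Phi(q)$, the second gives (i). The third gives (ii), with $R=(1-cH_p)/(1+cH_p)$. ∎

Fix a small $S_1>0$ and then a much smaller $\epsilon_0>0$. The states on the two sides of our shock stay within $O(\epsilon_0)$ of those for $(1,0,S_1)$. Thus the sound speeds ahead, the shock speeds and the sound speeds behind lie in three disjoint compact intervals of $(1,\infty)$, in this order.

**Lemma 3.** *Let $(X(\alpha),T(\alpha))$, $\alpha>0$, be a smooth path starting at the origin, with $X'=\lambda T'\ge0$ and $\lambda(\alpha)$ a smooth function in the range of shock speeds. Write it as $y=\xi(t)$. Let $r(\alpha),s(\alpha)$ be smooth, nonincreasing and within $O(\epsilon_0)$ of $\bar r(S_1),\bar s(S_1)$. Suppose that $r',s'<0$ wherever $X'=0$, and that $r,s,X',T'$ are constant for large $\alpha$.*

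*Then there is a $C^\infty$ solution with $S=0$ in $\{t\ge0,\ y>\xi(t)\}$, constant for large $y$. Its invariants at $(y,t)$ are $r(\beta)$ and $s(\alpha)$, where $\alpha\le\beta$ both increase with $y$, and*
$$t\le T(\alpha)\le T(\beta)\le t+C(y-\xi(t)). \tag{3.1}$$

*Proof.* On $\{0<\alpha\le\beta\}$ let $c$ be the sound speed of the state $(r(\beta),s(\alpha))$, and let $K=c_r/2c>0$. Solve the linear Volterra system
$$\begin{aligned}A(\alpha,\beta)&=A_0(\alpha)+|s'(\alpha)|\int_\alpha^\beta (KB)(\alpha,\beta')\,d\beta',\\ B(\alpha,\beta)&=B_0(\beta)+|r'(\beta)|\int_\alpha^\beta (KA)(\alpha',\beta)\,d\alpha',\end{aligned} \tag{3.2}$$
with diagonal values $A_0=(\lambda+c)T'/(2\sqrt c)$ and $B_0=(\lambda-c)T'/(2\sqrt c)$. The solution is smooth and nonnegative. By the hypothesis on $r',s'$, both $A$ and $B$ are positive when $X(\alpha)<X(\beta)$.

The system says that the forms
$$dt=(A\,d\alpha-B\,d\beta)/\sqrt c,\qquad dy=\sqrt c\,(A\,d\alpha+B\,d\beta) \tag{3.3}$$
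are closed. We integrate them with $(y,t)=(X,T)$ on the diagonal. The lines $\beta=\text{const}$ and $\alpha=\text{const}$ then have speeds $c$ and $-c$.

Fix $t'\ge0$. If $T(\alpha)>t'$, there is a unique $\beta(\alpha)$ with $t(\alpha,\beta)=t'$, because $t$ decreases to $-\infty$ in $\beta$. On this level curve $A,B>0$, so $\beta$ and $y$ increase strictly with $\alpha$. Also $0\le y-X(\alpha)\le C(T(\alpha)-t')$, so $y$ runs through $(\xi(t'),\infty)$. The Jacobian of (3.3) has modulus $2AB$. Hence the map has a smooth inverse and defines a solution. Finally, (3.1) holds because the shock speeds exceed the sound speeds ahead by a fixed amount. ∎

Fix a smooth nondecreasing function $\Sigma$, equal to $S_1$ on $[0,1]$ and to $S_1+\epsilon_0$ on $[2,\infty)$, with $\Sigma'=1$ on an open interval $I\subset(1,2)$. A *design* is a pair of smooth functions $(X,Z)$ on $[0,\infty)$ such that
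$$X(0)=0,\quad X'\ge0,\quad X(2)<3,\quad \|Z\|_{C^1}<\zeta,\quad (X',Z)=(1,0)\ \text{off } I.$$
It prescribes behind the shock the state
$$\big(1+\sqrt c\,Z,\ -Z/\sqrt c,\ \Sigma\big),\qquad c=c(1,\Sigma). \tag{3.4}$$
This determines $\lambda$, $T=\int_0^\alpha X'/\lambda$, and the invariants $r,s$ ahead. By Lemma 2(i) we can fix $\zeta$ so small that $r',s'<0$ on $I$. Then Lemma 3 applies.

The *datum* of the design is $(1,0,S_1)$ for $y<0$ and the flow of Lemma 3 at $t=0$ for $y>0$. By (3.2) and (3.3), it depends continuously in $L^1$ on $(X,Z)\in C^2$. Its single jump will be removed in Section 6. The *solution* of the design is the entropy solution with this datum.

The medium of the design is given by $M(X(\alpha))=\Sigma(\alpha)$, with $M=S_1$ for $y<0$. An interval on which $X$ is constant thus produces a contact whose entropy jump equals the length of the interval.

If $Z=0$ on $[0,\alpha_1]$, then until time $T(\alpha_1)$ the solution is $(1,0,M)$ behind the shock and the flow of Lemma 3 ahead. To see this, replace $M$ by a step function within $\nu$ of it. By (3.1) the only defect is $O(\nu)$, on the shock. Now use Lemma 1 and let $\nu\to0$.

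## 4. Persistence of the State of Rest

Since $\lambda>1$, we have $T(2)<3$. We work up to time $4$. A design is *quiet up to* $\alpha_1\le2$ if $Z=0$ on $[0,\alpha_1]$ and its solution equals $(1,0,M)$ wherever
$$T(\alpha_1)<t<4,\qquad t+\theta(y)<T(\alpha_1)+\theta(X(\alpha_1)).$$
The next lemma says that a disturbance cannot outrun sound without producing entropy.

**Lemma 4.** *Let $V_n$ be trajectories on $[t_n,4]$, with $t_n\ge0$ and $V_n(t_n)=(1,0,M_n)$ for $y<y_n$. Let $\theta_n$ correspond to $M_n$, and put*
$$\Omega_n(\epsilon)=\{t_n<t<4,\ \ t+\theta_n(y)<t_n+\theta_n(y_n)-\epsilon\}.$$
*If $\iint_{\Omega_n(0)}(S(V_n)-M_n)\to0$, then for each $\epsilon>0$ and all large $n$ we have $V_n=(1,0,M_n)$ in $\Omega_n(\epsilon)$.*

*Proof.* Let $\chi(t)$ be the largest $y\le y_n$ such that $V_n(t')=(1,0,M_n)$ on $(-\infty,y)$ for all $t'\in[t_n,t]$. It is nonincreasing, and Lipschitz by (2.3). For almost every $t$ with $\chi'(t)<0$, the medium is continuous at $y=\chi(t)$. Let $\Theta(y)$ be the entropy jump of $V_n(t)$ there. We claim that
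$$|\chi'|\le c(1,M_n(y))+C\Theta(y)^{1/3}.$$
If $V_n(t)$ is continuous at $y$, this follows from the last sentence of (A), applied near $y$. At almost every other time, the Rankine–Hugoniot and entropy conditions hold on $\chi$. The jump is then a shock running into gas at rest. Its speed exceeds $c$ by at most a constant times its strength, and $\Theta$ is comparable to the cube of the strength. This proves the claim. It follows that
$$\frac d{dt}\big(t+\theta_n(\chi)\big)\ge-C\Theta^{1/3}|\chi'|. \tag{4.1}$$

Suppose that the phase along $\chi$ falls by $\epsilon$. Then it falls by $\epsilon/2$ during a time interval in which it is at least $\epsilon/2$ below its initial value. Remove the times after $4-\epsilon'$, where $\epsilon'\le\epsilon/2$ is a small fixed multiple of $\epsilon$. The phase still falls by $\epsilon/4$.

Above each remaining point of $\chi$ there is a vertical segment of length $\epsilon'$ in $\Omega_n(0)$. For almost every $y$ we have $S-M_n\ge\Theta(y)$ on this segment, since $S$ is nondecreasing in time. Hence $\int\Theta\,dy\to0$ over this part of $\chi$. By Hölder's inequality this contradicts (4.1) for large $n$. ∎

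## 5. Multiplication of Sound Waves

A function has *at most $N$ sign changes* on an interval if the interval can be cut into $N+1$ subintervals, on each of which the function is nonnegative or nonpositive. Let $Q_0=[-4\hat\lambda,4\hat\lambda]$. Let $\Delta_N(u)$ be the distance in $L^1(Q_0)$ from $u$ to the set of such functions.

**Proposition 5.** *Let $(X,Z)$ be quiet up to $\alpha_1$, and let $0<\alpha_2<\alpha_1$. Let $J\subset I\cap(\alpha_2,\alpha_1)$ be a maximal interval of constancy of $X$, of positive length. Fix an integer $\ell\ge2$ and $\varepsilon>0$. For large $n$ there are designs $(X_n,Z_n)$ and integers $N_n\to\infty$ such that:*

1. *$(X_n',Z_n)=(X',Z)$ off $J$, and $(X_n-X,Z_n-Z)\to0$ in $C^\ell$;*
2. *$(X_n,Z_n)$ is quiet up to $\alpha_2$;*
3. *the velocity of its solution satisfies $\Delta_{N_n}(u_n(t))\ge N_n^{-1-\varepsilon}$ for $3\le t\le4$.*

*Proof.* Fix $k$ with $(k+1)\varepsilon>2\ell+3$. Small numbers $\eta<\delta_1<\dots<\delta_k$ will be chosen in Step 7, independently of $n$. Constants $C$ may depend on $k$, but not on $\eta,\delta_j,n$. Constants $C_0$ depend only on $\gamma$. The symbols $O$, $o$ and $\asymp$ refer to $n\to\infty$ with everything else fixed. With $\Lambda$ a large constant, put
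$$w=n^{-k-\ell-2},\qquad a_0=n^{k-1/3}w,\qquad d_j=(\Lambda n)^jw,\qquad D_j=n^{j-k-4/3}. \tag{5.1}$$
Then $nd_j=o(D_j)$, $D_{k+1}\to0$ and $na_0\to0$.

**Step 1. The new design.** A *flat* is a parameter interval on which $X_n'=0$. A *ramp of height $h$* is one on which $X_n'$ is a rescaled copy, with integral $h$, of a fixed smooth bump that is positive in the interior. Starting at the right end of $J$ and moving left, we place the following pieces.

* *The source* has length $\eta$ and consists of $2n+1$ equal intervals, alternately flats and ramps of height $w$. On the $i$-th ramp $Z_n=(-1)^ia_0$. On the flats $Z_n$ changes by a rescaled fixed smooth transition, and it vanishes on the rest of $J$.
* For $j=1,\dots,k$ we place *gap $j$* and then *group $j$*. The gap is a ramp of length $\eta$ and height $D_j$. The group consists of $n$ flats of length $\delta_j/n$, separated by ramps of length $\eta/n$ and height $d_j$.
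* *Gap $k+1$* is a ramp of length $\eta$ and height $D_{k+1}$.

The remainder of $J$ stays flat. The change in $C^\ell$ is $O(D_{k+1}+n^\ell d_k+n^\ell a_0)=o(1)$, which proves assertion 1. Hence the new solutions $U_n$ converge to the old solution $U$ in $L^1$, uniformly in time.

Apply Lemma 4 to $U_n$ from the point $(X(J),T(J))$. Its hypothesis holds because $U$ is quiet up to $\alpha_1$. Since $J$ is maximal, this point has a strictly larger phase than the point with parameter $\alpha_2$. This proves assertion 2.

From now on, source, gaps and groups denote the corresponding intervals in $y$. Group $j$ lies at distance $(1+o(1))D_j$ to the left of the source. It contains $n$ contacts, called *mirrors*, with spacing $d_j$ and entropy jump $\delta_j/n$. Consider the medium from gap $k+1$ up to distance $O(D_k)$ to the right of the source. Apart from the mirrors, its variation is at most $C\eta$ for large $n$. Here we again use the maximality of $J$.

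**Step 2. The approximate solution.** Replace the medium by a nondecreasing step function $\tilde M$, within $w^2$ of it and with the same one-sided limits at the mirrors. Define $c(y)$ and $\theta(y)$ from $\tilde M$. Ahead of the shock let $W$ be the flow of Lemma 3. Behind it put
$$W=\big(1+\sqrt c\,(f+g),\ (f-g)/\sqrt c,\ \tilde M+\iota\big). \tag{5.2}$$
Here $f$, $g$ and $\iota$ are step functions, specified below, whose jumps move with speeds $c$, $-c$ and $0$.

Let brackets denote the right value minus the left value. A stationary jump has defect at most $C_0(|[p]|+|[u]|)$, so jumps of $\iota$ have none. At a jump of $\tilde M$ put $b=\frac12[\log c]=-[\tilde M]/(4\gamma)$. Continuity of $p$ and $u$ would mean
$$f^+=f^-\cosh b-g^-\sinh b,\qquad g^+=g^-\cosh b-f^-\sinh b.$$
We always keep $g$ continuous at such a jump, so
$$e\le C_0\big(|[f]+bg|+|bf^-|+b^2|g|\big). \tag{5.3}$$
A moving jump of size $h$ in $f$ or $g$ solves the equations linearized at $(1,0,\tilde M)$. Therefore, with the maximum taken over its two sides,
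$$e\le C_0h\max(|f|+|g|+|\iota|). \tag{5.4}$$

A *train of level $j$ and amplitude $a$* is a step function made of $n^j$ disjoint blocks. Each block consists of $n$ adjacent intervals carrying alternately the values $\pm a$. All these intervals have lengths in $[\omega,(1+C\eta)\omega]$ for some $\omega\asymp w$.

We construct trains $g_0,\dots,g_k$ of levels $0,\dots,k$, which enter (5.2) as $g=g_j(t+\theta(y))$. Their amplitudes are $a_j$, and we put $\mu_j=\|g_j\|_1$. The first is defined by
$$g_0\big(T_n(\alpha)+\theta(X_n(\alpha))\big)=Z_n(\alpha)$$
on the ramps of the source. Thus $\mu_0\asymp na_0w$. By (3.4), the defect of the shock up to time $T_n(\alpha_1)$ is $O(w^2)=o(\mu_0)$, except during the reflections of Step 4.

Steps 3–5 are carried out for $j=1,\dots,k$.

**Step 3. Reflection at group $j$.** Suppose that $g_{j-1}$ is supported in an interval of length at most $C_1nd_{j-1}$, where $C_1$ depends only on the ranges of the speeds. Let $y_1,\dots,y_n$ be the mirrors of group $j$, and put $b_j=-\delta_j/(4\gamma n)$. We add the right-going wave
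$$f=-b_j\sum_{y_i<y}g_{j-1}\big(t-\theta(y)+2\theta(y_i)\big).$$
It cancels the first term of (5.3) while $g_{j-1}$ passes these mirrors. At all other crossings, waves pass unchanged.

For large $\Lambda$ the $n$ copies are disjoint. To the right of the group we then have $f=f_j(t-\theta(y))$, where $f_j$ is a train of level $j$ and $\|f_j\|_1=\delta_j\mu_{j-1}/(4\gamma)$.

**Step 4. Reflection at the shock.** Sound behind the shock is faster than the shock, so $f_j$ reaches it after a time $\asymp D_j$. At that time the entropy behind the shock is $\Sigma(\max J)+o(1)$. Take the coefficients of Lemma 2(ii) at $S=\Sigma(\max J)$. Put $\varphi(t)=f_j(t-\theta(\xi(t)))$, and define $g_j$ and a new part of $\iota$ by
$$g_j\big(t+\theta(\xi(t))\big)=R\varphi(t),\qquad \iota(\xi(t))=R_S\varphi(t).$$
During the reflection, the derivatives $1\pm\lambda/c$ of the changes of variable are constant up to $o(1)$ and bounded away from zero. So $\varphi$ and $g_j$ are trains of level $j$, and $g_j$ is supported in an interval of length at most $C_1nd_j$. Since $R\ne0$,
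$$a_j\asymp a_0n^{-j},\qquad C^{-1}\le\frac{\mu_j}{\delta_1\cdots\delta_j\,\mu_0}\le C. \tag{5.5}$$

Adjacent intervals of a train nearly cancel, so the primitive of $\varphi$ is bounded by $C(\eta+1/n)\mu_j$. Hence there is a function $\sigma$ with $\sigma'=R_\lambda\varphi$ and $0\le\sigma\le C\eta\mu_j=o(w)$. From time $w$ before the reflection until time $w$ after it, we place the shock of $W$ at $\xi+\sigma$. The two alterations cost at most $C\eta\mu_j$.

Evaluating the states at $\xi+\sigma$ instead of $\xi$ changes them by quantities whose time integral is at most $C\sup\sigma$. This follows from (3.1) and the bounded variation of $r,s,f_j,g_j,\iota,\tilde M$. For the states at $\xi$ and the speed $\xi'+\sigma'$, Lemma 2(ii) gives $e\le Cw^2+o(1)|\varphi|$. The whole reflection therefore costs at most $C\eta\mu_0$.

**Step 5. Extinction of the transmitted train.** We alter $g_{j-1}$ as soon as it lies wholly in gap $j+1$. Write $a=a_{j-1}$. Replace each pair of adjacent intervals with values $-a,+a$, in the order of increasing phase, by the pulse $a\,\mathrm{sgn}(\tau)\mathbf 1_{|\tau|<\omega}$. Here $\tau$ is the phase measured from their common endpoint. Discard unpaired intervals.

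Let $P=\lceil\log n\rceil$, and let $\nu$ be the value of $\frac{\gamma+1}{2\gamma}\sqrt c$ at some point of the gap. With $t$ measured from the alteration, continue each pulse by
$$G=\frac aP\,\mathrm{sgn}(\tau)\sum_{i=1}^P\mathbf 1_{|\tau|<\omega-\nu iat/P},\qquad p=1+\sqrt c\,G,\qquad u=-\int_1^p\frac{dp'}{c(p',\tilde M)}.$$
The alteration, including the quadratic change in $u$, costs at most $C\eta\mu_{j-1}$.

Between contacts these states lie on one integral curve of the left-going field. The characteristic speed is $-c\,(1+\nu G)$, up to an error $C(\eta|G|+a^2)$. An edge of layer $i$ has speed $-c\,(1\pm\nu ia/P)$. Its defect is therefore at most
$$C\frac aP\Big(\frac aP+\frac{\eta ia}P+a^2\Big),$$
and it lasts for the time $P\omega/(\nu ia)$. The central jump is compressive, and its speed is within $Ca^2$ of the mean of the two characteristic speeds. Shock curves and integral curves have second order contact, so its defect is at most $Ca^3$. The total for one pulse is at most
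$$Ca\omega\Big(\frac{1+\log P}P+\eta+aP\Big)\le C\eta a\omega .$$
The contacts in the gap cost a further $C\eta a\omega$, since $|G|$ decreases in time at each phase. Summing over the pulses gives at most $C\eta\mu_{j-1}$.

The pulses vanish after a time $O(Pw/a_{j-1})=O(Pn^{-1/3}D_{j+1})$, so they never leave the gap. They meet no other train. Indeed, $f_j$ is to their right, $g_j$ has a phase larger by an amount $\asymp D_j$, and $f_{j+1}$ is created after they have vanished.

**Step 6. The last train.** At time $t'=T_n(\alpha_1)<3$, the only train left is $g_k$. Let $V_n$ be the exact trajectory starting from $W(t')$ with this train deleted. The costs up to time $t'$, collected in Step 7, tend to zero. Hence $V_n-U\to0$ in $L^1$, uniformly on $[t',4]$.

Since $U$ is quiet up to $\alpha_1$, Lemma 4 applies to $V_n$ from the point $(X_n(\alpha_1),t')$, with medium $\tilde M+\iota$. The phase of $g_k$ tends to the phase of $J$, which is strictly smaller than that of $\alpha_1$. So, for large $n$, $V_n$ is at rest on a neighbourhood of the path of $g_k$ up to time $4$.

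For $t\ge t'$ let $W$ be $V_n$ with $g_k$ inserted as in (5.2). Lemma 1 applies, and the only defects after time $t'$ are those of $g_k$.

**Step 7. The total error.** We first sum (5.4). The total size of the moving jumps is $O(na_0)=O(\mu_0/w)$. Between the emissions of $g_{j-1}$ and $g_j$, the trains not covered by Step 5 have amplitude $O(a_{j-1})$, and the elapsed time is $O(D_j)$. By (5.1) and (5.5),
$$a_{j-1}D_j/w=O(n^{-2/3}),\qquad a_k/w=O(n^{-1/3}).$$
So the terms with $f$ and $g$ contribute $o(\mu_0)$, including the journey of $g_k$ up to time $4$. Each jump passes each point at most once, so the term with $\iota$ contributes $O(na_0\|\iota\|_1)=o(\mu_0)$.

We next sum (5.3). Contacts other than mirrors cost at most $C\eta\mu_0$ for all trains except $g_k$. The passage of $g_{j-1}$ through the mirrors of groups $1,\dots,j-1$ costs at most $C\delta_{j-1}\mu_{j-1}$ when $j\ge2$. The reflection at group $j$ and the return of $f_j$ cost at most $C\delta_j\mu_j$. The train $g_k$ crosses a medium of variation at most $2\epsilon_0$, at cost $C_0\epsilon_0\mu_k$.

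With Steps 4 and 5, Lemma 1 gives, for $t\le4$ and large $n$,
$$\|W(t)-U_n(t)\|_1\le C_0\epsilon_0\mu_k+C\sum_{j=1}^k\delta_j\mu_j+C\eta\mu_0 .$$
We may assume that $\epsilon_0$ was fixed with $C_0\epsilon_0\le1/48$. By (5.5),
$$\delta_j\mu_j\le\frac{C\delta_j}{\delta_{j+1}\cdots\delta_k}\,\mu_k,\qquad \eta\mu_0\le\frac{C\eta}{\delta_1\cdots\delta_k}\,\mu_k .$$
Choose $\delta_k,\delta_{k-1},\dots,\delta_1,\eta$ in this order, so small that the pieces of Step 1 fit into $J$ and
$$\|W(t)-U_n(t)\|_1\le\mu_k/24. \tag{5.6}$$

**Step 8. Counting sign changes.** Let $3\le t\le4$. On the support of the last train, which lies in $Q_0$, the velocity of $W$ is $-g_k/\sqrt c$. Each of its $n^{k+1}$ intervals carries $L^1$ norm at least $\mu_k/(2n^{k+1})$. There are at least $n^{k+1}/3$ disjoint pairs of adjacent intervals with opposite signs.

Put $N_n=\lfloor n^{k+1}/6\rfloor$. A function with at most $N_n$ sign changes keeps one sign on at least $n^{k+1}/6$ of these pairs. Its distance from the velocity of $W$ is therefore at least $\mu_k/12$. By (5.6),
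$$\Delta_{N_n}(u_n(t))\ge\mu_k/24\asymp n^{-(k+1)-2\ell-7/3}.$$
The choice of $k$ gives assertion 3. ∎

## 6. Formation of the Shock from Smooth Data

**Proposition 6.** *Let $U$ be the solution of a design. There is a $C^\infty$ datum with $S=0$, constant on each side of a bounded interval, whose solution coincides with $U$ on $Q_0\times[0,4]$ after a translation in $y$ and $t$. Its variation and its distance from $(1,0,0)$ tend to zero with $S_1$ and $\epsilon_0$.*

*Proof.* Call a smooth function $h(t)$ *regular* if $h^{(j)}(t)=O(t^{-j})$ as $t\downarrow0$, for every $j\ge0$. We use the following observation twice.

(∗) If $r$ and $Y/t$ are regular and $|r'|\ge C^{-1}/(t\log^2t)$, then $Y$ and all its derivatives with respect to $r$ tend to $0$ as $t\downarrow0$.

Indeed, $d/dr=(tr')^{-1}t\,d/dt$, so $d^jY/dr^j=O(t\log^{4j}t)$.

**Step 1. The flow ahead.** Let $\Sigma_0(t)$ be smooth and nondecreasing for $t>0$. Let it equal $S_1-\epsilon_0+1/\log(1/t)$ for small $t$, and $S_1$ for $t\ge1$. Put $s_*=\bar s(S_1)$. Start a shock $y=\xi(t)$ at the origin, with state behind
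$$p=1,\qquad u=s_*-\bar s(\Sigma_0(t)),\qquad S=\Sigma_0(t). \tag{6.1}$$
At a large time $t_0$, continue it by the given design.

By Lemma 2(i), $u$ increases from some $u_0\in(s_*,0)$ to $0$. For $t\le t_0$ the invariants ahead are $s=s_*$ and $r=s_*+(\bar r-\bar s)(\Sigma_0)$. The latter decreases from a value $r_0<u_0$. Lemma 3 now gives the flow ahead for all $t\ge0$.

Near the origin this flow is a simple wave. The characteristic that meets the shock at time $t$ is straight, and at time $0$ it is at $Y=\xi(t)-ct$. By (∗), $Y$ is a function of $r\le r_0$ that vanishes to infinite order at $r_0$.

**Step 2. The wedge $0<y<\xi(t)$.** Here we use (6.1) for all $t>0$, and afterwards keep only $t\le t_0$. The entropy is $M(y)$, where $M(\xi(t))=\Sigma_0(t)$. We solve (2.2) in the direction of decreasing $y$, with Cauchy data (6.1). Put
$$z_\pm=u\pm e^{M/2\gamma}\Phi(p),\qquad F_\pm=\partial_tz_\pm,\qquad \partial_\pm=-\partial_y\mp c^{-1}\partial_t,\qquad \varpi=\frac{M'}{4\gamma}\ge0.$$
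Then (2.2) gives
$$\partial_\pm z_\pm=\varpi(z_\mp-z_\pm),\qquad \partial_\pm F_\pm=\Big(\frac{\gamma+1}{4\gamma p}F_\pm+\varpi\Big)(F_\mp-F_\pm). \tag{6.2}$$
On the shock $z_\pm=u$ and $F_\pm=\dot u/(1\mp\lambda/c)\ge0$, where $\dot u$ is the derivative of (6.1).

System (6.2) preserves $F_\pm\ge0$. Both pairs $z_\pm$ and $F_\pm$ then obey the maximum principle: they lie between the extreme values of their data on the domain of dependence. In particular $u_0\le z_\pm\le0$, so $p=1+O(\epsilon_0)$ and $c$ exceeds the shock speeds by a fixed amount. The domain of dependence of $(y,t)$ is therefore a part of the shock with times in $[t/C,Ct]$.

These $C^1$ bounds continue the local smooth solution to the whole wedge. They also show that $F_\pm\asymp1/(t\log^2t)$ for small $t$, and that $(p,u)=(1,0)$ for large $t$.

Differentiate the second equation of (6.2) $j$ times in $t$. The result is linear in $\partial_t^jF_\pm$, with coefficients $O(\varpi+1/t)$. By induction the other terms are $O(t^{-j-2})$, and the data on the shock are $O(t^{-j-1})$. The range of $y$ has length $O(t)$, and $\int\varpi\,dy\le\epsilon_0$. Gronwall's inequality gives $\partial_t^jF_\pm=O(t^{-j-1})$, uniformly down to $y=0$.

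At $y=0$ we place a contact, with $S=0$ on its left. The invariants $r(t),s(t)$ on the left side are convex combinations of $z_\pm(0+,t)$ with constant weights. So they are regular, nondecreasing and zero for large $t$. Their derivatives are $\asymp1/(t\log^2t)$ near $0$. Both tend to $u_0$ as $t\downarrow0$, because $tF_\pm\to0$.

**Step 3. The region $y<0$.** Let $\alpha$ be the time at which a left-going characteristic leaves $y=0$. Let $\beta>0$ be the time at which a right-going characteristic arrives there. To include a centred rarefaction at the origin, extend $s$ to $[-1,0]$ as the increasing affine function from $s_*$ to $u_0$.

The invariants now increase, so we change the sign of $B$ in (3.3). The forms are again closed exactly when (3.2) holds. We take $A_0=B_0=\sqrt c/2$ for positive arguments. For $\alpha<0$ we take $A_0=0$ and start the first integral at $0$.

Since $s'$ is integrable and $\beta r'(\beta)\to0$, iteration gives a positive solution, with $B=O(1)$ and $\int_{-1}^\beta A\,d\alpha=O(\beta)$ for small $\beta$. Differentiate the second equation of (3.2) repeatedly in $\beta$, using $A_\beta=s'(\alpha)KB$. The integrals contain only lower derivatives of $B$. The boundary terms on the diagonal are expressed through derivatives of $r$ and $s$ at $\beta$. By induction,
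$$\partial_\beta^jB=O(\beta^{-j})\quad\text{uniformly in }\alpha. \tag{6.3}$$

We argue as in Lemma 3, now with the level curves of $y$. This gives a solution between $y=0$ and the characteristic $\alpha=-1$. It is locally Lipschitz, since $|\nabla s|\le Cs'/A\le C/|y|$ and $|\nabla r|\le Cr'/B$.

Below that characteristic we continue the solution down to $t=0$ as a simple wave with $s=s_*$. The straight characteristic carrying $r(\beta)$ reaches $t=0$ at
$$Y(\beta)=(y-ct)(-1,\beta),\qquad Y'=-2ct_\beta-c_\beta t<0.$$
These lines do not cross, and $Y$ runs through $(-\infty,0)$. By (6.3), $Y/\beta$ is regular. By (∗), $Y$ is near $u_0$ a function of $r\ge u_0$ that vanishes to infinite order at $u_0$.

**Step 4. Negative times.** At $t=0$ the flow has $S=0$, nonincreasing invariants, and is smooth for $y\ne0$. Near $y=0$ we have $s=s_*$. Put $Y=0$ on $[r_0,u_0]$. By Steps 1 and 3, $Y(r)$ is smooth and nonincreasing on a neighbourhood of this interval. For $t<0$ the relation
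$$y=Y(r)+c(r)\,t$$
has $\partial y/\partial r<0$, so it defines a $C^\infty$ simple wave near the origin. Elsewhere the smooth solution exists backwards for a short time, and the two agree where they overlap. We take the state at a small negative time as the datum.

The flow so constructed has small variation. For $t\le0$, and ahead of the shock, its invariants are monotone. Behind the shock $u_t\ge|p_t|/c$, so $p$ is monotone in $y$ and $|u_y|\le|p_y|/c$. The shock and the contact have no defect. By Lemma 1 the flow is the entropy solution up to time $t_0$.

At time $t_0$ it equals the translated datum of the design for all $y>\xi(1)$. Choose $t_0$ so large that $\xi(t_0)-\xi(1)>8\hat\lambda$, and apply (2.3). ∎

## 7. Results

**Theorem 7.** *Let $1<\gamma\le5/3$ and $\delta>0$. There are $C^\infty$ isentropic initial data for (2.1), constant on each side of a bounded interval, within $\delta$ of $(\rho,u,p)=(1,0,1)$ and of variation less than $\delta$, with the following property. There are a bounded interval $Q$, times $0<t_1<t_2$ and integers $N_i\to\infty$ such that the momentum of the entropy solution satisfies*
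$$\|m(\cdot,t)-g\|_{L^1(Q)}\ge\tfrac12N_i^{-1-1/i}$$
*for every $i$, every $t\in[t_1,t_2]$ and every $g$ with at most $N_i$ sign changes on $Q$.*

*Proof.* Choose disjoint closed intervals $J_1,J_2,\dots$ of positive length in $I$, each to the left of the preceding one and converging to a point of $I$. Start with a design in which $Z=0$, $X'\le1$, and $X'$ vanishes exactly on the closure of their union. It is quiet up to $\alpha_1=2$. Pick $\alpha_{i+1}$ between $J_{i+1}$ and $J_i$.

At stage $i$ apply Proposition 5 to $J_i$, with $\ell=i+1$ and $\varepsilon=1/i$. This gives a design that is quiet up to $\alpha_{i+1}$, and an integer $N_i>N_{i-1}$, where $N_0=1$. Take $n$ so large that the design changes by less than $2^{-i-1}\min(1,\zeta)$ in $C^{i+1}$, and its datum changes by less than $2^{-i}L^{-1}N_{i-1}^{-2}$ in $L^1$.

The designs converge in $C^\infty$ to a design, and their data converge in $L^1$ to its datum. The functional $\Delta_N$ is 1-Lipschitz. By (2.3), the solution of the limit design satisfies
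$$\Delta_{N_i}(u(t))\ge\tfrac12N_i^{-1-1/i}\qquad(3\le t\le4,\ i\ge1).$$

Proposition 6 reproduces this part of the solution from $C^\infty$ data, which remain $C^\infty$ in the variable $x$. Let $Q$ contain the image of the translated interval $Q_0$ during the translated time interval. Since $dy=\rho\,dx$, we have $|m-g|\,dx=|u-g/\rho|\,dy$. The function $g/\rho$ has the same signs as $g$, and the theorem follows. ∎

Let $E_{N,d}(t)$ be the least $L^1(Q)$ error with which $m(\cdot,t)$ can be approximated by piecewise polynomials of degree $d$ on $N$ arbitrary cells. The pieces need not join continuously.

**Corollary 8.** *For the solution of Theorem 7, every $d\ge0$, every $\varepsilon>0$ and every $t\in[t_1,t_2]$,*
$$E_{N,d}(t)\le C/N\qquad\text{and}\qquad\limsup_{N\to\infty}N^{1+\varepsilon}E_{N,d}(t)=\infty .$$
*Moreover, $m(\cdot,t)$ lies in none of the Besov spaces $B^\alpha_\sigma(L^\sigma(Q))$ of [5] with $\alpha>1$ and $1/\sigma=\alpha+1$.*

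*Proof.* The momentum has bounded variation, so cell averages on a uniform mesh give the upper bound. A piecewise polynomial has at most $(d+1)N$ sign changes. Theorem 7 with $N=\lfloor N_i/(d+1)\rfloor$ gives the lower bound. Membership in the Besov space would imply $E_{N,d}=O(N^{-\alpha})$ for $d+1>\alpha$ [15]. ∎

## 8. Conclusion

For $1<\gamma\le5/3$, which includes the value $1.4$ used in [1], the best $L^1$ order attainable for all smooth data of small variation is exactly one. The lower bound concerns approximation of the entropy solution itself. It therefore applies to every monitor function, mesh equation, artificial viscosity and time integrator whose output is piecewise polynomial of fixed degree.

The result is a worst-case one, and the lower bound holds along a sequence of values of $N$. It does not exclude a higher order for generic data, or for the piecewise smooth shock tube solution computed in [1]. We have not determined the factor $N^{o(1)}$ between the two bounds, and we have not treated $\gamma>5/3$.
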